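\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph,hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsubsection}{\Alph{subsubsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nv}{\mathcal{V}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wst}{\widetilde{\Omega}}
\newcommand{\Ch}{C_{\mathrm{head}}}
\newcommand{\GW}{\Gamma_{\mathrm{WE}}}
\newcommand{\GP}{\Gamma_{\mathrm{PE}}}
\newcommand{\sign}{\operatorname{sign}}

\title{Effective Theory of Transformers\\ at Any Batch Size, Sequence Length, and Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

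\begin{abstract}
We prove matching upper and lower bounds on the cross-entropy gradients of a randomly initialized multilayer Transformer. The constants do not depend on the width, the number of heads, the batch size, the sequence length, the vocabulary size, or the text. The bounds extend the width scalings of Dinan, Yaida, and Zhang to all of these variables at once. We then go beyond first order and show that, on large batches of independent Zipf-distributed words, the best size for the first AdamW step exceeds the width-only prescription by a factor of exactly the order of the logarithm of the vocabulary size.
\end{abstract}

\tableofcontents

\section{Theoretical Foundations}\label{part:theory}
\epigraph{\textit{More than meets the eye.}}{\textit{The Transformers}}

Wide-network theory usually lets the width grow while the data stay fixed. Language models are in a different regime. Their width is in the thousands, their vocabulary is in the tens of thousands or more, and one batch can hold millions of tokens. A scaling rule for such models needs constants that do not conceal these larger numbers.

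Our starting point is the effective theory of Dinan, Yaida, and Zhang~\cite{DYZ}. Working at leading order in the inverse width, they found initializations and group-wise learning rates that keep the kernel and the neural tangent kernel of a Transformer of order one. Their AdamW rates come from an estimate of the gradient of each parameter. They left open how these scalings interact with the batch size, the sequence length, the vocabulary size, and the token distribution.

We answer that question for Transformers with an untied head. Theorem~\ref{thm:main} holds at finite width and for every batch. It recovers the order-one kernels of Ref.~\cite{DYZ} with uniform constants, and it replaces the gradient estimates by two-sided bounds in terms of explicit token statistics. Theorem~\ref{thm:step} controls an actual AdamW step, Taylor remainder included. Under Zipf's law, it shows that the width-only rates change the loss by a vanishing amount, and it finds the order of the best step.

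Rigorous limits are known for the kernels of attention networks~\cite{Hron,TP2,Sakai,ZhuLi} and for adaptive optimizers~\cite{TP4b}, and there are convergence rates for tensor programs~\cite{Agazzi}. These results hold the inputs fixed. The closest work with a growing vocabulary is that of Hayou and Liu~\cite{HayouLiu}, who analyze one sign step in a product of two matrices, with square loss and an infinite batch.\footnote{They measure the root-mean-square change of all logits, whereas we measure the loss, so the two prescriptions answer different questions. See Ref.~\cite{Kalra} for experiments on the embedding learning rate.} We allow attention, layer normalization, nonlinear activations, cross-entropy, and arbitrary finite batches.\footnote{The appearance of bigram and context statistics in early Transformer gradients is known for simplified models and for small initialization~\cite{Bietti,Im,Yao}. At the initialization used here, each residual branch contributes at order one and cannot be expanded away. The link between head gradients and class frequencies is from Ref.~\cite{Kunstner24}. Gradient descent and sign descent on Zipfian bigram models are studied in Refs.~\cite{KB,BBK}, and the latter uses a gradient-descent step that grows polylogarithmically with the vocabulary.}

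Part~\ref{part:theory} proceeds as follows. In \S\ref{sec:crash} we set up the model and state the main theorem. In \S\ref{sec:forward} we treat the forward path. In \S\ref{sec:probes} we introduce the device behind our lower bounds, and in \S\ref{sec:backward} we carry it through the network. Part~\ref{part:app} draws the consequences for learning rates.

\setcounter{subsection}{-1}
\subsection{A Crash Course on Transformers and Their Batches}\label{sec:crash}

\subsubsection{The Network}
A batch is a finite collection of sequences of length $T$. Each token $a$ has a position $t_a$, an input word $x_a$, and a target word $y_a$, from a vocabulary of size $\nv\geq2$. It attends to a nonempty set $S_a$ of tokens in its own sequence. Causal and bidirectional masks are both covered.

The network has width $n=HC$, with $H$ heads of dimension $C$, and $D\geq 2$ layers, hence $L=2D$ blocks. Let $\Pi=I-\one\one^{\top}/n$, and let $|\cdot|$ be the Euclidean norm. The residual stream is
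\begin{equation}
z^0_a=E_{x_a}+P_{t_a},\qquad z^{\ell}_a=z^{\ell-1}_a+O^{\ell}o^{\ell}_a,\qquad s^{\ell}_a=\frac{\Pi z^{\ell}_a}{\nu^{\ell}_a},\qquad \nu^{\ell}_a=\frac{|\Pi z^{\ell}_a|}{\sqrt n}.
\end{equation}
Thus $|s_a^\ell|=\sqrt n$. (Put $s=0$ if $\Pi z=0$, a null event at initialization.) Inside block $\ell$, we write $s_a$ for $s_a^{\ell-1}$. Odd blocks are multi-head self-attention blocks, with $O=U$ and
\begin{equation}
\wst^h_{ab}=\frac{\ip{Q^hs_a}{K^hs_b}}{\sqrt C},\quad
\Omega^h_{ab}=\frac{e^{\wst^h_{ab}}}{\sum_{b'\in S_a}e^{\wst^h_{ab'}}},\quad
\bar s^h_a=\sum_{b\in S_a}\Omega^h_{ab}s_b,\quad
o_{a,r}=\ip{V_r}{\bar s^{h(r)}_a}.
\end{equation}
Here $Q^h,K^h$ are $C\times n$, the matrices $V,U$ are $n\times n$, and row $V_r$ belongs to head $h(r)$. Even blocks are multilayer perceptron (MLP) blocks, with $o_a=\sigma(Ws_a)\in\mathbb R^{Mn}$ and $O=X$. We call $Q,K,V,U,W,X$ the \emph{bulk}, and the bulk together with the embeddings the \emph{body}. The head and the loss are
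\begin{equation}
f_{a,w}=\ip{R_w}{s^L_a}+d_w,\qquad p_a=\operatorname{softmax}(f_a),\qquad \loss=-\sum_a m_a\log p_{a,y_a}.
\end{equation}
The weights $m_a\geq0$ are arbitrary subject to $\sum_am_a=1$, so population losses are included. We write $g_\mu=\partial\loss/\partial\theta_\mu$.

The initialization has the scalings of Ref.~\cite{DYZ}. We set $d_w=0$. All other parameters are independent centered Gaussians. Their variance is $C_{\rm WE}$ for $E$, $C_{\rm PE}$ for $P$, $C_G/n$ for $G=Q,K,V,U,W$, $C_X/(Mn)$ for $X$, and $\Ch/n$ for $R$. These hyperparameters are positive. The activation is Lipschitz, and for a standard Gaussian $Z$ we assume
\begin{equation}
\sigma_0:=\E\,\sigma(\sqrt{C_W}Z)\neq0,\qquad \sigma_1:=\E\,\sigma'(\sqrt{C_W}Z)\neq0 .
\end{equation}
ReLU, GELU, and SiLU all qualify.

\subsubsection{The Batch}
Let $A\psi(a)=|S_a|^{-1}\sum_{b\in S_a}\psi(b)$. Define the \emph{footprints} of a word $v$ and of a position $t$ by\footnote{This is the attention rollout of Ref.~\cite{Abnar}, applied to uniform attention.}
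\begin{equation}
\varphi_v=\Big(\frac{I+A}{2}\Big)^{D}\one_{\{a:\,x_a=v\}},\qquad \varphi'_t=\Big(\frac{I+A}{2}\Big)^{D}\one_{\{a:\,t_a=t\}} .
\end{equation}
They satisfy $\sum_v\varphi_v=\sum_t\varphi'_t=1$. For a function $\psi\geq0$ on tokens, define
\begin{equation}
\gamma(\psi)=\Big[\sum_{w=1}^{\nv}\Big(\sum_{a:\,y_a=w}m_a\psi(a)\Big)^2\Big]^{1/2}.
\end{equation}
Finally, let $q_w=\sum_{a:y_a=w}m_a$ be the frequency of the target $w$, and let $\rho=\gamma(1)=(\sum_wq_w^2)^{1/2}$.

\subsubsection{The Result}
We write $\|\cdot\|_p$ for the $L^p$ norm over the initialization. The constants in $\lesssim$ and $\asymp$, and the threshold $C_0$, depend only on $D$, $M$, $\sigma$, the initialization hyperparameters, and the moment order $p$.

\begin{theorem}\label{thm:main}
Fix $p\geq1$ and let $C\geq C_0$. The following hold for every $H$, $T$, $\nv$, batch, mask, and choice of weights $m_a$.
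\begin{enumerate}
\item[(i)] Every bulk parameter satisfies $\|g_\mu\|_p\lesssim\rho/\sqrt n$. Moreover,
\begin{equation}\label{eq:law}
\|g_\mu\|_p\asymp
\begin{cases}
\gamma(\varphi_v)/\sqrt n &\text{for an entry of }E_v,\\
\gamma(\varphi'_t)/\sqrt n &\text{for an entry of }P_t,\\
\rho/\sqrt n &\text{for an entry of $X$, or of $V,U,W$ after the first layer},\\
q_w+1/\nv &\text{for $d_w$ or an entry of }R_w.
\end{cases}
\end{equation}
\item[(ii)] We have $\E[z^\ell_{a,i}z^\ell_{b,j}]=\delta_{ij}G^\ell_{ab}$ with $G^\ell_{aa}\asymp1$. Let $\lambda_G=1$ for the groups $G=E,P,d$, and $\lambda_G=1/n$ for $G=Q,K,V,U,W,X,R$, where a group includes all layers. Then
\[
\E\sum_{\mu\in G}\lambda_G\,\partial_\mu f_{a,w}\,\partial_\mu f_{b,w'}=\delta_{ww'}\Theta^G_{ab},\qquad |\Theta^G_{ab}|\lesssim1,
\]
and $\Theta^G_{aa}\asymp1$ for $G\neq Q,K$.
\end{enumerate}
\end{theorem}

There is no additive error in~\eqref{eq:law}. This matters because the statistics on its right side can be far smaller than any fixed power of $1/n$. An entrywise large-width approximation to the tangent kernel could not resolve them.

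The theorem has limits. It concerns Gaussian weights, unregularized layer normalization, and a fixed depth. For $Q$, $K$, and the first-layer $V,U,W$, we prove only the upper bound.\footnote{No lower bound in terms of $\rho$ alone can hold for $Q$ and $K$, since their gradients vanish when $S_a=\{a\}$. See Refs.~\cite{Noci,GG} for other situations in which they are small.} We explain at the end of \S\ref{sec:forward} why the head is untied.

\subsection{Statistics of Preactivations}\label{sec:forward}

We need notation that survives sums over arbitrarily many tokens. For a random scalar or vector $Y$ and a deterministic $\beta\geq0$, write $Y\prec\beta$ if, for every $p$, we have $\||Y|\|_p\lesssim\beta$ once $C\geq C_0(p)$, uniformly in all indices. A \emph{unit} is a positive random variable $\tau$ with $\tau\prec1$ and $1/\tau\prec1$. Write
\[
Y\approx\beta\quad\text{if}\quad Y-\tau\beta\prec\beta/\sqrt n\ \text{ for some unit }\tau .
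\]
By H\"older's inequality, both relations are preserved by products of boundedly many factors. Both are also preserved by sums of \emph{any} number of terms, with no loss in the constants. This follows from Minkowski's inequality and from the convexity of $1/x$, which shows that a deterministic convex combination of units is a unit. Finally, $Y\approx\beta$ implies $\E Y\asymp\beta$, because $\E\tau\geq1/\E\tau^{-1}$ and $n\geq C_0$ is large.

The goal of this section is the following lemma.

\begin{lemma}\label{lem:forward}
\emph{(a)} Every coordinate of $o^\ell_a$, $z^\ell_a$, and $s^\ell_a$ is $\prec1$.
\emph{(b)} The variables $\nu^\ell_a$, $|S_a|\Omega^h_{ab}$ for $b\in S_a$, and $\nv p_{a,w}$ are units.
\emph{(c)} There is a vector $\zeta=\Pi\zeta\prec\sqrt n$, depending only on block $2$, such that $\ip{\zeta}{s^\ell_a}\approx n$ for all $a$ and all $\ell\geq2$.
\end{lemma}

We will repeatedly use the Marcinkiewicz--Zygmund inequality in the form
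\begin{equation}\label{eq:MZ}
\Big\|\sum_rY_r\Big\|_p\lesssim\Big(\sum_r\|Y_r\|_p^2\Big)^{1/2}\qquad(p\geq2,\ Y_r\text{ independent and centered}).
\end{equation}
Let $G$ have at most $Mn$ rows $G_r$, with independent $N(0,c_G/n)$ entries. Let $\xi,\xi_r\prec\beta$ and $\xi',\xi'_r\prec\beta'$ be vectors that are jointly independent of $G$. Conditioning on these vectors gives
\begin{gather}
\ip{\xi}{G\xi'}\prec\beta\beta'/\sqrt n,\qquad G\xi'\prec\beta',\label{eq:G1}\\
\sum_r\ip{G_r}{\xi_r}\ip{G_r}{\xi'_r}-\frac{c_G}{n}\sum_r\ip{\xi_r}{\xi'_r}\prec\beta\beta'/\sqrt n.\label{eq:G2}
\end{gather}
The first line is a Gaussian moment bound and the second is~\eqref{eq:MZ}. For $O=U$ or $X$, the matrix $\Pi O$ has the same form, with $n-1$ rows, in an orthonormal basis of the range of $\Pi$. Hence, for vectors independent of $O$,
\begin{equation}\label{eq:G3}
\ip{\Pi O\xi}{O\xi'}-c_O\ip{\xi}{\xi'}\prec\beta\beta'/\sqrt n .
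\end{equation}

\subsubsection{Stem Block and Skip Path}
The coordinates of $z^0_a$ are Gaussians of fixed variance. In an attention block, $\bar s^h_a$ has norm at most $\sqrt n$ and is independent of $V$. In an MLP block, the coordinates of $Ws_a$ are i.i.d.\ $N(0,C_W)$ given the earlier blocks. In both cases $o_{a,r}\prec1$, so $o_a\prec\sqrt n$. Then~\eqref{eq:G1} gives $z^\ell_{a,i}\prec1$.

The matrix $O^\ell$ is centered and independent of $(z^{\ell-1},o^\ell)$. So block $\ell$ adds exactly $\delta_{ij}(c_O/n)\E\ip{o_a}{o_b}$ to $\E[z_{a,i}z_{b,j}]$. This is nonnegative for $a=b$, which proves the first claim of Theorem~\ref{thm:main}(ii).

\subsubsection{Layer Normalization}
The coordinate bounds give $\nu_a^\ell\prec1$. Given $(z^{\ell-1},o^\ell)$, the vector $\Pi z^\ell_a$ is $\Pi z^{\ell-1}_a$ plus an isotropic Gaussian in dimension $n-1$. The function $|x|^{-p}$ is superharmonic there for $0<p\leq n-3$. Therefore
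\[
\E(\nu^\ell_a)^{-p}\leq\E(\nu^{\ell-1}_a)^{-p}\leq\dots\leq\E(\nu^0_a)^{-p}\lesssim1,
\]
since $(\nu_a^0)^2$ is a fixed multiple of $\chi^2_{n-1}/n$. So $\nu^\ell_a$ is a unit, and $s^\ell_{a,i}\prec1$ follows.

\subsubsection{Multi-Head Self-Attention Block}
Given the earlier blocks, $Q^hs_a$ and $K^hs_b$ are independent, with laws $N(0,C_QI_C)$ and $N(0,C_KI_C)$. When $C\geq2p^2C_QC_K$, this gives
\[
\E e^{\pm p\wst^h_{ab}}=(1-p^2C_QC_K/C)^{-C/2}\leq e^{p^2C_QC_K}.
\]
So $e^{\wst^h_{ab}}$ is a unit, and so is its average over $b\in S_a$. Their ratio is $|S_a|\Omega^h_{ab}$.

\subsubsection{Multilayer Perceptron Block}
In any MLP block, \eqref{eq:MZ} gives
\begin{equation}\label{eq:mean}
\ip{\sigma_0\one}{o_a}-Mn\sigma_0^2\prec\sqrt n,\qquad \sum_r\sigma_1\sigma'(\ip{W_r}{s_a})-Mn\sigma_1^2\prec\sqrt n .
\end{equation}
Put $\zeta=\sigma_0\Pi X\one$, with $X$ from block $2$. By~\eqref{eq:G3} and~\eqref{eq:mean}, $\ip{\zeta}{Xo^2_a}\approx n$. By~\eqref{eq:G1}, $\ip{\zeta}{z^1_a}\prec\sqrt n$ and $\ip{\zeta}{O^\ell o^\ell_a}\prec\sqrt n$ for $\ell\geq3$. Adding these and dividing by the unit $\nu^\ell_a$ proves (c).\footnote{An activation with nonzero mean gives all inputs a common component. Its effect on the Fisher information is known; see Ref.~\cite{Karakida}.}

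\subsubsection{Head Block}
Given the body, the logits $f_{a,w}$ of one token are i.i.d.\ $N(0,\Ch)$. The argument for attention shows that $\nv p_{a,w}$ is a unit. This completes the proof of Lemma~\ref{lem:forward}. \qed

Suppose instead that the head is tied, as in the language model of Ref.~\cite{DYZ}, so that $f_{a,w}=\ip{E_w}{s^L_a}/\sqrt n$. By~\eqref{eq:G1}, $\ip{\Pi E_w}{z^L_a-z^0_a}\prec\sqrt n$. Hence $f_{a,x_a}\approx\sqrt n$, while $f_{a,w}\prec1$ for $w\neq x_a$. Since $-\log p_{a,y_a}\geq f_{a,x_a}-f_{a,y_a}$, every token with $y_a\neq x_a$ has expected loss $\gtrsim\sqrt n$, whatever the vocabulary size. The tied model therefore does not have order-one logits at this initialization.\footnote{Ref.~\cite{DYZ} identifies this contact term in a footnote and suggests that it may be harmless for $n\lesssim\nv$. The large initial loss of tied models is discussed informally in Ref.~\cite{Su}.}

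\subsection{A Crash Course on Probes}\label{sec:probes}

A gradient is a sum over tokens. The triangle inequality bounds it from above. For a lower bound we must rule out cancellation, and we do so by finding one direction along which all tokens move the same way.

Let $\varepsilon$ be an auxiliary sequence of independent random signs. Let $\mathcal F_\ell$ be generated by $\varepsilon$, the stem, and blocks $1,\dots,\ell$. Take an $\mathcal F_{\ell_0}$-measurable direction in the parameters of block $\ell_0$, counting the stem as block $0$. A dot denotes the derivative along this direction.

For a deterministic $\psi\geq0$, we say that the perturbation has \emph{size $\psi$ at level $\ell$} if $\dot z^\ell_a\prec\psi(a)$ for all $a$. A \emph{probe} at that level is an $\mathcal F_\ell$-measurable vector $u=\Pi u\prec1$ such that
\begin{equation}\label{eq:probe}
\ip{u}{z^\ell_a}\prec1\quad\text{and}\quad\ip{u}{\dot z^\ell_a}\approx\psi(a)\qquad\text{for all }a .
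\end{equation}
So $u$ is nearly orthogonal to every signal, and it detects a fixed fraction of every perturbation. Because we differentiate forward through the network, each new block is independent of everything that enters it. No gradient-independence assumption is needed.

\subsection{Statistics of Gradients}\label{sec:backward}

Theorem~\ref{thm:main} will follow from two lemmas, which we prove block by block.

\begin{lemma}\label{lem:prop}
Let $\ell>\ell_0$. Put $\psi'=(I+A)\psi$ if $\ell$ is odd, and $\psi'=\psi$ if $\ell$ is even. A perturbation of size $\psi$ at level $\ell-1$ has size $\psi'$ at level $\ell$. If it has a probe at level $\ell-1$, then it has one at level $\ell$.
\end{lemma}

\begin{lemma}\label{lem:head}
A perturbation of size $\psi$ at level $L$ satisfies $\dot\loss\prec\gamma(\psi)/\sqrt n$. If it has a probe at level $L$, then $\E\dot\loss^2\gtrsim\gamma(\psi)^2/n$.
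\end{lemma}

\subsubsection{Stem Block}
Differentiating in the $i$-th entry of $E_v$ gives $\dot z^0_a=e_i\one_{x_a=v}$, where $e_i$ is a standard basis vector. This has size $\one_{\{x_a=v\}}$, and $u=\Pi e_i$ is a probe. The same holds for $P_t$ with $\one_{\{t_a=t\}}$.

\subsubsection{Layer Normalization}
We have $\dot s_a=\nu_a^{-1}(\Pi-s_as_a^{\top}/n)\dot z_a$. At any level, size $\psi$ therefore implies the first two of the following relations, and~\eqref{eq:probe} implies the last two:
\begin{equation}\label{eq:LN}
\ip{s_a}{\dot s_a}=0,\qquad\dot s_a\prec\psi(a),\qquad\ip{u}{s_a}\prec1,\qquad\ip{u}{\dot s_a}\approx\psi(a).
\end{equation}
For the last one, we used $\ip{u}{s_a}\ip{s_a}{\dot z_a}/n\prec\psi(a)/\sqrt n$.

\subsubsection{Multi-Head Self-Attention Block}
We begin with the size. Given $\mathcal F_{\ell-1}$, the term $\ip{Q^h\dot s_a}{K^hs_b}/\sqrt C$ has the law of $(|\dot s_a|/\sqrt n)\wst^h_{ab}$. The key term is symmetric, so $\dot{\wst}{}^h_{ab}\prec(\psi(a)+\psi(b))/\sqrt n$. Now
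\[
\dot\Omega^h_{ab}=\Omega^h_{ab}\Big(\dot{\wst}{}^h_{ab}-\sum_{b'}\Omega^h_{ab'}\dot{\wst}{}^h_{ab'}\Big)\qquad\text{and}\qquad\Omega^h_{ab}\approx\frac1{|S_a|}.
\]
It follows that
\begin{equation}\label{eq:sbar}
\sum_b|\dot\Omega^h_{ab}|\prec\frac{\psi'(a)}{\sqrt n},\qquad
\dot{\bar s}{}^h_a=\sum_b\big(\Omega^h_{ab}\dot s_b+\dot\Omega^h_{ab}s_b\big)\prec\psi'(a).
\end{equation}
Applying~\eqref{eq:G1} to each row of $V$ and then to $U$ gives $\dot o_a\prec\psi'(a)$ and $\dot z^\ell_a\prec\psi'(a)$.

Next, let $u$ be a probe at level $\ell-1$, and set
\[
u'=u+\Pi UVu\prec1 .
\]
Expand $\ip{u'}{\dot z^{\ell-1}_a+U\dot o_a}$ into four terms. The two that contain $U$ exactly once are $\prec\psi'(a)/\sqrt n$ by~\eqref{eq:G1}. To the term that contains $U$ twice, apply~\eqref{eq:G3}, and then~\eqref{eq:G2} with $G=V$. We obtain
\begin{equation}\label{eq:key}
\ip{u'}{\dot z^\ell_a}-\ip{u}{\dot z^{\ell-1}_a}-\frac{C_UC_V}{H}\sum_h\ip{u}{\dot{\bar s}{}^h_a}\prec\frac{\psi'(a)}{\sqrt n}.
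\end{equation}
By~\eqref{eq:LN} and~\eqref{eq:sbar},
\[
\sum_b\Omega^h_{ab}\ip{u}{\dot s_b}\approx A\psi(a),\qquad\sum_b\dot\Omega^h_{ab}\ip{u}{s_b}\prec\frac{\psi'(a)}{\sqrt n}.
\]
Hence $\ip{u'}{\dot z^\ell_a}\approx\psi(a)+A\psi(a)$. The same expansion without dots gives~\eqref{eq:key} with right side $1$. Since $\ip{u}{\bar s^h_a}\prec1$, we get $\ip{u'}{z^\ell_a}\prec1$. So $u'$ is a probe. We never needed the average over heads to concentrate, which is why $H$ is arbitrary.

\subsubsection{Multilayer Perceptron Block}
Here $|\dot o_a|\lesssim|W\dot s_a|\prec\psi(a)$, so $\dot z^\ell_a\prec\psi(a)$. By~\eqref{eq:G1}, $\ip{u}{Xo_a}\prec1$ and $\ip{u}{X\dot o_a}\prec\psi(a)/\sqrt n$. The old probe therefore remains a probe. This proves Lemma~\ref{lem:prop}. \qed

\subsubsection{Head Block}
Now write $s_a=s^L_a$, $\hat s_a=s_a/\sqrt n$, and $R_w=\sqrt{\Ch/n}\,\hat R_w$. Define
\[
J_w=\sum_{a:y_a=w}m_a\dot s_a,\qquad\bar J=\frac1\nv\sum_wJ_w,\qquad\Phi_w=\sum_{a:y_a=w}m_a\psi(a),\qquad\Phi=\sum_w\Phi_w .
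\]
Then $J_w\prec\Phi_w$, $\sum_w\Phi_w^2=\gamma(\psi)^2$, and $\Phi\leq\sqrt\nv\,\gamma(\psi)$. We have $\dot\loss=\sqrt{\Ch/n}\,Y$, where
\begin{equation}\label{eq:Y}
Y=\sum_am_a\sum_wp_{a,w}\ip{\hat R_w}{\dot s_a}-\sum_w\ip{\hat R_w}{J_w}.
\end{equation}
Call these two terms the \emph{softmax part} and the \emph{target part}. Let $\E'$ denote expectation given $\mathcal F_L$.

\emph{Upper bound.} The target part is conditionally Gaussian, with variance $\sum_w|J_w|^2\prec\gamma(\psi)^2$. The vector $p_a$ depends only on the components of the $\hat R_w$ along $s_a$, and $\dot s_a\perp s_a$. So, given $\mathcal F_L$ and $p_a$, the sum $\sum_wp_{a,w}\ip{\hat R_w}{\dot s_a}$ is a centered Gaussian with variance $|p_a|^2|\dot s_a|^2\prec\psi(a)^2/\nv$. Summing over $a$ gives
\begin{equation}\label{eq:soft}
\text{softmax part of }Y\prec\Phi/\sqrt\nv\leq\gamma(\psi).
\end{equation}

\emph{Lower bound.} The two parts could cancel when the targets are nearly uniform. To exclude this, we project $Y$ onto Hermite polynomials of degrees one and two. Gaussian integration by parts and Lemma~\ref{lem:forward}(b) give
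\[
\chi:=\E'\big[p_{a,w}\ip{\hat R_w}{\hat s_a}\big]=\sqrt{\Ch}\sum_{w'\neq w}\E[p_{a,w}p_{a,w'}]\asymp\frac1\nv .
\]
This number is deterministic and does not depend on $a$ or $w$. For each $a$, split the $\hat R_w$ into their components along $\hat s_a$ and orthogonal to it. The term of $Y$ indexed by $a$ is linear in the orthogonal components, and $\E'p_{a,w}=1/\nv$. Therefore
\[
\E'[Y\hat R_w]=\bar J-J_w,\qquad\E'\big[Y(\hat R_w\hat R_w^{\top}-I)\big]=\chi\Sigma,\qquad\Sigma:=\sum_am_a(\hat s_a\dot s_a^{\top}+\dot s_a\hat s_a^{\top}).
\]
Bessel's inequality now gives
\begin{equation}\label{eq:bessel}
\E'Y^2\geq\sum_w|J_w-\bar J|^2+\tfrac12\nv\chi^2\|\Sigma\|_F^2 .
\end{equation}
By Lemma~\ref{lem:forward}(c) and~\eqref{eq:LN},
\[
\frac{\zeta^{\top}\Sigma u}{\sqrt n}=\frac1n\sum_am_a\big(\ip{\zeta}{s_a}\ip{u}{\dot s_a}+\ip{\zeta}{\dot s_a}\ip{u}{s_a}\big)\approx\Phi .
\]
Since $|\zeta||u|/\sqrt n\prec1$, the Cauchy--Schwarz inequality gives $\E\|\Sigma\|_F^2\gtrsim\Phi^2$. The last term of~\eqref{eq:bessel} thus has mean $\gtrsim\Phi^2/\nv\gtrsim\nv\,\E|\bar J|^2$. This restores what the centering removed:
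\[
\E Y^2\gtrsim\E\Big[\sum_w|J_w-\bar J|^2+\nv|\bar J|^2\Big]=\sum_w\E|J_w|^2 .
\]
Finally, $\ip{u}{J_w}\approx\Phi_w$, so $\E|J_w|^2\gtrsim\Phi_w^2$. This proves Lemma~\ref{lem:head}. \qed

\subsubsection{Putting the Blocks Together}
We will pass from second moments to first moments as follows. If $g\prec\beta$ and $0\leq\omega\prec1$, then $\E[g^2\omega]\leq(\E|g|)^{1/2}(\E|g|^3\omega^2)^{1/2}$. Hence
\begin{equation}\label{eq:interp}
\E[g^2\omega]\gtrsim\beta^2\quad\Longrightarrow\quad\E|g|\gtrsim\beta .
\end{equation}
Also, the loss and the initialization are invariant under relabeling embedding coordinates, MLP units, heads, and channels within a head. So the gradients of the entries of any one bulk matrix have a common law. The same holds for the entries of any one $R_w$.

\emph{Embeddings.} By Lemma~\ref{lem:prop}, the stem perturbations reach level $L$ with sizes $2^D\varphi_v$ and $2^D\varphi'_t$, and with probes. Apply Lemma~\ref{lem:head} and~\eqref{eq:interp}.

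\emph{Bulk, upper bound.} Each entry produces a perturbation of size $1$ at its own level:
\begin{itemize}
\item For an entry of $U$ or $X$, we have $\dot z_a=e_io_{a,r}$.
\item For an entry of $V$ or $W$, only one coordinate of $\dot o_a$ is nonzero. It equals $\bar s^h_{a,i}$ or $\sigma'(\cdot)s_{a,i}$.
\item For an entry of $Q^h$, we have $\dot{\wst}{}^h_{ab}=s_{a,i}(K^hs_b)_j/\sqrt C\prec C^{-1/2}$, so $\dot{\bar s}{}^h_a\prec\sqrt{n/C}$. Then $\dot o_a$ has $C$ nonzero coordinates, each $\prec C^{-1/2}$. The matrix $K^h$ is treated in the same way.
\end{itemize}
In the last two cases $\dot o_a\prec1$ is independent of $O$, so $\dot z_a=O\dot o_a\prec1$. Since $A1=1$, the two lemmas give $g_\mu\prec\rho/\sqrt n$.

\emph{Bulk, lower bound.} Perturb the matrix $G$ along $\hat\varepsilon\xi^{\top}/n$, where $\hat\varepsilon=\varepsilon/\sqrt n$ has one entry for each row, and $\xi\prec\sqrt n$ is chosen as follows.
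\begin{itemize}
\item For $X$, take $\xi=\sigma_0\one$. For $U$ after the first layer, take $\xi=V\zeta$. Then $\ip{\xi}{o_a}\approx n$. This is~\eqref{eq:mean} for $X$. For $U$, it follows from~\eqref{eq:G2} and $\ip{\zeta}{\bar s^h_a}\approx n$. Thus $\dot z_a=\hat\varepsilon\ip{\xi}{o_a}/n$ has size $1$. The vector $\Pi\hat\varepsilon$ is a probe, since~\eqref{eq:MZ} gives $\ip{\hat\varepsilon}{\Pi z_a}\prec1$ and $1-|\Pi\hat\varepsilon|^2\prec1/n$.
\item After the first layer, take $\xi=\zeta$ for $V$ and $\xi=\sigma_1\zeta$ for $W$. Respectively,
\[
\dot o_{a,r}=\hat\varepsilon_r\ip{\zeta}{\bar s^{h(r)}_a}/n\qquad\text{and}\qquad\dot o_{a,r}=\hat\varepsilon_r\sigma_1\sigma'(\ip{W_r}{s_a})\ip{\zeta}{s_a}/n .
\]
In both cases $\dot o_a\prec1$ and $\ip{\hat\varepsilon}{\dot o_a}\approx1$, by Lemma~\ref{lem:forward}(c) and~\eqref{eq:mean}. Also $\ip{\hat\varepsilon}{o_a}\prec1$ by~\eqref{eq:MZ}. By~\eqref{eq:G1} and~\eqref{eq:G3}, the size is $1$ and $\Pi O\hat\varepsilon$ is a probe.
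\end{itemize}
Apply the two lemmas, and then average over $\varepsilon$:
\[
\frac{\rho^2}{n}\lesssim\E\dot\loss^2=\frac1{n^3}\E|(\nabla_G\loss)\xi|^2\leq\frac1{n^2}\sum_{\mu\in G}\E\Big[g_\mu^2\frac{|\xi|^2}{n}\Big].
\]
By~\eqref{eq:interp}, some entry has $\E|g_\mu|\gtrsim\rho/\sqrt n$. By symmetry, all of them do.

\emph{Head.} Consider $Y=\sum_am_a(p_{a,w}-\one_{y_a=w})\omega_a$. The choices $\omega_a=1$ and $\omega_a=s_{a,i}$ give the gradients of $d_w$ and $R_{w,i}$. Both are $\prec q_w+1/\nv$ by Lemma~\ref{lem:forward}.

For the lower bound, take $\omega_a=1$ or $\omega_a=\ip{\zeta}{s_a}/n$, so that $\omega_a\approx1$. Then
\[
\E\big[Y\ip{\hat R_w}{\zeta}/\sqrt n\big]=\chi\sum_am_a\E\big[\omega_a\ip{\zeta}{s_a}/n\big]\gtrsim1/\nv,
\]
and so $\|Y\|_2\gtrsim1/\nv$. Computing $\E Y$ gives $q_w\lesssim|\E Y|+1/\nv$. Together these give $\|Y\|_2\gtrsim q_w+1/\nv$. For $d_w$, apply~\eqref{eq:interp}. For $R_w$, the second choice gives $Y^2\leq(|\zeta|^2/n)\,n^{-1}\sum_ig_{R_{w,i}}^2$, and we conclude as in the bulk. This proves part (i).

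\emph{Tangent kernel.} The groups $R$ and $d$ contribute $\delta_{ww'}\ip{s_a}{s_b}/n$ and $\delta_{ww'}$. For a group in the body, averaging over $R$ gives the stated form, with
\[
\Theta^G_{ab}=\frac{\Ch\lambda_G}{n}\sum_{\mu\in G}\E\ip{\partial_\mu s_a}{\partial_\mu s_b}.
\]
The sizes found above give $|\Theta^G_{ab}|\lesssim1$, because the footprints sum to one. For the lower bound, let $m$ be the point mass at $a$. The conditional Gaussian argument before~\eqref{eq:soft}, with $|p_a-e_{y_a}|^2\leq2$, gives $\lambda_G\sum_{\mu\in G}\E g_\mu^2\leq2\Theta^G_{aa}$. For this $m$ we have $\rho=1$, $\gamma(\varphi_{x_a})\geq2^{-D}$, and $\gamma(\varphi'_{t_a})\geq2^{-D}$. So part (i) gives $\Theta^G_{aa}\gtrsim1$ for $G\neq Q,K$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Practical Applications}\label{part:app}
\epigraph{\textit{One shall stand, one shall fall.}}{Optimus Prime}

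We now turn gradient sizes into learning rates. In \S\ref{sec:rates} we work to first order in the step, as Ref.~\cite{DYZ} does. In \S\ref{sec:step} we take a finite step and ask how large it should be. The comparisons below are theorems, and we report no experiments.

\subsection{Balancing the Parameter Groups}\label{sec:rates}

\subsubsection{Optimizers and Arbitrary Text}
Per unit learning rate and to first order, an SGD step on a group $G$ lowers the loss by $\sum_{\mu\in G}g_\mu^2$. The first bias-corrected AdamW step, with no weight decay and $\epsilon\to0$, moves along $-\sign g$. It lowers the loss by $\sum_{\mu\in G}|g_\mu|$.\footnote{For $\epsilon>0$, replace $|g_\mu|$ by $g_\mu^2/(|g_\mu|+\epsilon)$. If $\beta$ is the size in~\eqref{eq:law}, its mean is $\asymp\beta^2/(\beta+\epsilon)$. Use Jensen's inequality for the lower bound, and $\min(|g_\mu|,g_\mu^2/\epsilon)$ for the upper bound.} Define
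\[
\GW=\sum_v\gamma(\varphi_v),\qquad\GP=\sum_t\gamma(\varphi'_t).
\]
Both lie in $[\rho,1]$, by the triangle inequality and the bound $\gamma(\psi)\leq\sum_am_a\psi(a)$. Summing Theorem~\ref{thm:main}(i) over each group, and using $\rho^2\geq1/\nv$, gives the following.

\begin{corollary}\label{cor:rates}
For $C\geq C_0$ and every batch, the two middle columns are correct up to constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
group & $\E\sum g_\mu^2$ & $\E\sum|g_\mu|$ & AdamW factor in \cite{DYZ}\\\hline
word embedding & $\sum_v\gamma(\varphi_v)^2$ & $\sqrt n\,\GW$ & $n^{-1/2}$\\\hline
positional embedding & $\sum_t\gamma(\varphi'_t)^2$ & $\sqrt n\,\GP$ & $n^{-1/2}$\\\hline
whole bulk, or one of $V,U,W,X$ & $n\rho^2$ & $n^{3/2}\rho$ & $n^{-3/2}$\\\hline
head weights & $n\rho^2$ & $n$ & $n^{-1}\nv^{-1/2}$\\\hline
head biases & $\rho^2$ & $1$ & $\nv^{-1/2}$\\\hline
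\end{tabular}
\end{center}
\end{corollary}

The learning-rate factors that give each group an order-one first-order effect are the reciprocals of the middle columns. Their powers of $n$ agree with Ref.~\cite{DYZ}. For AdamW, the additional factors are $1/\GW$ and $1/\GP$ for the embeddings, $1/\rho$ for the bulk, and $\sqrt\nv$ for the linear head.\footnote{The resulting head factor $1/n$ is also the one used in the maximal-update parametrization~\cite{TP5}.}

\subsubsection{Dataset and Task}
To evaluate these statistics, draw $B$ sequences of $T+1$ independent words from a law $\pi$, independently of the initialization. Use next-word prediction, the causal mask, and $m_a=1/N$, where $N=BT$. Put $\rho_\pi=(\sum_v\pi_v^2)^{1/2}$.

\begin{proposition}\label{prop:iid}
Averaging over the batch, and uniformly in $B$, $T$, $\nv$, and $\pi$,
\[
\E\rho\asymp\rho_\pi+\frac1{\sqrt N},\qquad\E\GP\asymp\rho_\pi+\frac1{\sqrt B},\qquad\E\GW\asymp\rho_\pi+\sum_v\min\Big(\pi_v,\sqrt{\frac{\pi_v}{N}}\Big).
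\]
\end{proposition}

\begin{proof}
Let $\psi=((I+A)/2)^D\one_F$. Here $F$ is the set of all tokens, of those at position $t$, or of those with input $v$. Put $\bar\psi=\E\sum_a\psi(a)/N$. Then $\gamma(\psi)$ is the norm of
\[
\frac\pi N\sum_a\psi(a)+\frac1N\sum_a\psi(a)(e_{y_a}-\pi).
\]
The value $\psi(a)$ depends only on words that precede $y_a$. So the second term is a sum of martingale differences, and its mean square is at most $N^{-2}\E\sum_a\psi(a)^2$. Hardy's inequality says that the causal average $A$ has norm at most $2$ on $\ell^2$, so $\sum_a\psi(a)^2\lesssim|F|$. Together with $\E\gamma(\psi)\leq\bar\psi$, this gives
\[
\E\gamma(\psi)\lesssim\rho_\pi\bar\psi+\min\big(\bar\psi,\sqrt{\E|F|}/N\big).
\]
Conversely, Jensen's inequality gives $\E\gamma(\psi)\geq\rho_\pi\bar\psi$. Also $\gamma(\psi)\geq2^{-D}\gamma(\one_F)\geq2^{-D}\sqrt{|F|}/N$, because target counts are integers.

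In the first two cases, $|F|$ equals $N$ or $B$, and the $\bar\psi$ sum to one. In the third, $\bar\psi=\pi_v$ and $|F|$ is binomial with mean $N\pi_v$. H\"older's inequality gives
\[
\E\sqrt{|F|}\geq(\E|F|)^{3/2}(\E|F|^2)^{-1/2}\gtrsim\min\big(N\pi_v,\sqrt{N\pi_v}\big).
\]
Summing over $t$ or $v$ finishes the proof.
\end{proof}

\subsubsection{Comparison of Scaling Strategies}
Thus the word embedding depends on $B$ and $T$ only through $BT$, while the positional embedding depends only on $B$. For $\pi_v\propto v^{-\alpha}$ with $\alpha$ fixed, we get the following orders. The last column is the batch size from which $\E\GW\asymp\rho_\pi$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
exponent & $\rho_\pi$ & $\E\GW$ & tokens $N$\\\hline
$\alpha>1$ & $1$ & $1$ & $1$\\\hline
$\alpha=1$ & $1/\log\nv$ & $[1+\log_+(\nv\log\nv/N)]/\log\nv$ & $\nv\log\nv$\\\hline
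$1/2<\alpha<1$ & $\nv^{\alpha-1}$ & $\rho_\pi+\min(1,\sqrt{\nv/N})$ & $\nv^{3-2\alpha}$\\\hline
$\alpha=1/2$ & $\sqrt{\log\nv/\nv}$ & $\rho_\pi+\min(1,\sqrt{\nv/N})$ & $\nv^2/\log\nv$\\\hline
$0\leq\alpha<1/2$ & $\nv^{-1/2}$ & $\rho_\pi+\min(1,\sqrt{\nv/N})$ & $\nv^2$\\\hline
\end{tabular}
\end{center}
For $\alpha=1$, split the sum in Proposition~\ref{prop:iid} at $v=N/\log\nv$. For $\alpha<1$, use Cauchy--Schwarz for the upper bound and $\pi_v\gtrsim1/\nv$ for the lower bound.

So the width-only body factors have an order-one effect at every batch size exactly when $\alpha>1$. Zipf's law, $\alpha=1$, is the first exponent at which this fails.

\subsection{Taking a Finite AdamW Step}\label{sec:step}

\subsubsection{Training Hyperparameters}
In this section we assume that $\sigma'$ is Lipschitz, as it is for GELU and SiLU. We fix $T$, a head dimension $C\geq C_0$, and $k\geq1$, and let $n$ grow with
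\[
n^{1/k}\leq\nv\leq n^k .
\]
Constants may now also depend on $T$, $C$, and $k$. The number of sequences remains unrestricted. We hold the head fixed, so $\mu$ runs over the body. Let $\lambda_\mu$ be the AdamW factors of Ref.~\cite{DYZ}, namely $n^{-1/2}$ for the embeddings and $n^{-3/2}$ for the bulk. For a global learning rate $\eta$, define
\[
\mathcal B_\eta=\{\Delta:\ |\Delta_\mu|\leq\eta\lambda_\mu\text{ for all }\mu\},\qquad\Delta^\eta_\mu=-\eta\lambda_\mu\sign g_\mu .
\]

\begin{theorem}\label{thm:step}
There are constants $c,c'>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] For every weighted batch and every $\eta\leq c\log\nv$,
\[
\E\sup_{\Delta\in\mathcal B_\eta}\big|\loss(\theta+\Delta)-\loss(\theta)-\ip{g}{\Delta}\big|\leq n^{-c}.
\]
\item[(b)] Compute $g$ from a batch as in Proposition~\ref{prop:iid}, with $\pi_v\propto1/v$ and $N\geq c'\nv\log\nv$. Let $\bar\loss$ be the population loss, and let $I(\eta)=\E[\bar\loss(\theta)-\bar\loss(\theta+\Delta^\eta)]$. Then
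\begin{align*}
I(\eta)&\asymp\eta/\log\nv&&\text{for }1\leq\eta\leq c\log\nv,\\
I(\eta)&\leq c'\eta/\log\nv&&\text{for }1\leq\eta\leq n^c,\\
I(\eta)&\leq-c\eta&&\text{for }c'\log\nv\leq\eta\leq n^c .
\end{align*}
\end{enumerate}
\end{theorem}

In particular, the width-only choice $\eta=1$ improves the loss by only $\Theta(1/\log\nv)$. The best improvement over $1\leq\eta\leq n^c$ is of order one, and every $\eta$ that achieves at least half of it is of order $\log\nv$.

\subsubsection{Small Steps}
Let $\Delta f_a$ be the exact change of the logits. Then
\begin{equation}\label{eq:exact}
\loss(\theta+\Delta)-\loss(\theta)=\sum_am_a\big[\ip{p_a-e_{y_a}}{\Delta f_a}+\Psi_a\big],
\end{equation}
where $\Psi_a=\log\sum_wp_{a,w}e^{\Delta f_{a,w}}-\ip{p_a}{\Delta f_a}\geq0$. Appendix~\ref{app} proves that, for a small enough $c$ and uniformly in $a$,
\begin{align}
\E\sup_{\Delta\in\mathcal B_\eta}\max_w\big|\Delta f_{a,w}-\ip{\nabla f_{a,w}}{\Delta}\big|&\lesssim n^{-1/4}&&(\eta\leq n^c),\label{eq:lin}\\
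\E\sup_{\Delta\in\mathcal B_\eta}\Psi_a&\lesssim n^{-1/(2k)}&&(\eta\leq c\log\nv).\label{eq:Psi}
\end{align}
Part (a) follows by averaging over $a$.

For part (b), regard the population as a batch containing all sequences, with weights $\bar m_a$ and gradient $\bar g$. Each target is independent of the words before it, so $\GW=\GP=\rho=\rho_\pi\asymp1/\log\nv$ for this batch. Corollary~\ref{cor:rates} gives
\begin{equation}\label{eq:pop}
\sum_\mu\lambda_\mu\E|\bar g_\mu|\asymp\rho_\pi .
\end{equation}
Given $\theta$, the gradient $g_\mu$ is an average of $B$ i.i.d.\ terms with mean $\bar g_\mu$. Apply Theorem~\ref{thm:main} to a single sequence, and use $\E\gamma(\varphi_v)^2\leq\E\gamma(\varphi_v)\leq\pi_v$. We get $\E(g_\mu-\bar g_\mu)^2\lesssim\pi_v/(nB)$ for entries of $E_v$, and $\lesssim1/(nB)$ for the other parameters. Hence
\begin{equation}\label{eq:noise}
\sum_\mu\lambda_\mu\|g_\mu-\bar g_\mu\|_2\lesssim\frac{\sum_v\sqrt{\pi_v}}{\sqrt N}\asymp\sqrt{\frac{\nv}{N\log\nv}}\lesssim\frac{\rho_\pi}{\sqrt{c'}} .
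\end{equation}
Now $|\bar g_\mu|-2|g_\mu-\bar g_\mu|\leq\bar g_\mu\sign g_\mu\leq|\bar g_\mu|$. For large $c'$, this gives $-\E\ip{\bar g}{\Delta^\eta}\asymp\eta\rho_\pi$. Part (a), applied to $\bar\loss$, yields the first line of (b). The second line follows from~\eqref{eq:exact}, \eqref{eq:lin}, and $\Psi_a\geq0$.

\subsubsection{Large Steps}
A large step fails because it raises the logit of the most frequent word too far. Put
\[
J_\mu=\sum_a\bar m_a\partial_\mu s^L_a,\qquad\xi_\mu=\frac1{\rho_\pi}\sum_w\pi_w\ip{R_w}{J_\mu},\qquad\xi'_\mu=\ip{R_1}{J_\mu}.
\]
By independence of the targets, $\rho_\pi\xi_\mu=\partial_\mu\sum_a\bar m_af_{a,y_a}$. Also $\xi'_\mu=\partial_\mu\sum_a\bar m_af_{a,1}$. Given the body, $\xi_\mu$ and $\xi'_\mu$ are centered and jointly Gaussian. They have a common variance $\varsigma_\mu^2$, and their correlation is $\pi_1/\rho_\pi\geq1/2$.

Write $g_\mu=-\rho_\pi\xi_\mu+r_\mu$. The remainder $r_\mu$ is $g_\mu-\bar g_\mu$ plus the softmax part of $\bar g_\mu$. By~\eqref{eq:soft} and~\eqref{eq:noise},
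\begin{equation}\label{eq:r}
\sum_\mu\lambda_\mu\|r_\mu\|_2\lesssim\nv^{-1/2}+\rho_\pi/\sqrt{c'} .
\end{equation}
For large $c'$ and $n$, equations~\eqref{eq:pop}--\eqref{eq:r} imply $\sum_\mu\lambda_\mu\E\varsigma_\mu\asymp1$.

We have $-\sign g_\mu=\sign\xi_\mu$ unless $\rho_\pi|\xi_\mu|\leq|r_\mu|$. For $\delta>0$ and $\varsigma_\mu>0$, the indicator of this exception is at most $\one_{|\xi_\mu|\leq\delta\varsigma_\mu}+|r_\mu|/(\delta\rho_\pi\varsigma_\mu)$. When $\varsigma_\mu=0$, we have $\xi'_\mu=0$. The Cauchy--Schwarz inequality therefore gives
\[
-\E[\xi'_\mu\sign g_\mu]\geq\Big(\tfrac12\E|Z|-2\sqrt\delta\Big)\E\varsigma_\mu-\frac{2\|r_\mu\|_2}{\delta\rho_\pi}.
\]
Choose $\delta$ small and then $c'$ large. Summing over $\mu$ gives $\E\sum_\mu\xi'_\mu\Delta^\eta_\mu\gtrsim\eta$. On the other hand, $\E|\sum_\mu\rho_\pi\xi_\mu\Delta^\eta_\mu|\lesssim\eta\rho_\pi=o(\eta)$.

The loss of a token is at least $f_{a,1}-f_{a,y_a}$, which has mean zero at initialization. So~\eqref{eq:lin} gives $\E\bar\loss(\theta+\Delta^\eta)\gtrsim\eta$ for $1\leq\eta\leq n^c$. By Jensen's inequality, $\E\bar\loss(\theta)\leq\log\nv+\Ch/2$. The third line of (b) follows after enlarging $c'$ and decreasing $c$. \qed

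\appendix
\section{Attention to the Taylor Remainder}\label{app}

Here we prove~\eqref{eq:lin} and~\eqref{eq:Psi}. The idea of controlling the nonlinearity by the largest coordinate of the backpropagated vectors is due to Liu, Zhu, and Belkin~\cite{LZB}. We also need a bound on the linear term with no logarithmic loss, because that term gets exponentiated.

We use two standard facts~\cite{Vershynin}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $d_1\times d_2$ matrix has mean operator norm at most $\sqrt{d_1}+\sqrt{d_2}$.

Fix a token $a$, and stack the $T$ tokens of its sequence. The body is then a computation graph with $O(D)$ nodes, each a vector of dimension $\asymp n$. Each node after the stem is obtained from its parents by a weight matrix, a sum, layer normalization, $\sigma$, or the attention map from queries, keys, and values to $o$. The attention map acts separately on the $H$ heads. On each head it is a function of $3TC$ variables whose first two derivatives grow at most polynomially.

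Below, $\Lambda$ denotes a quantity bounded by $(\eta+\log n)^{O(1)}$, with exponent depending only on $D$. We choose $c$ so small that each of the finitely many $\Lambda$'s is at most $n^{1/8}$.

\emph{A good event.} With probability $1-O(n^{-10})$, all of the following hold at $\theta$.
\begin{enumerate}
\item The bulk matrices have operator norm $\lesssim1$, and $\|R\|_{\rm op}^2\lesssim1+\nv/n$.
\item Every $\nu^\ell_b\gtrsim1$. Indeed, $(\nu^0_b)^2$ concentrates, and $(\nu^\ell_b)^2\geq(\nu^{\ell-1}_b)^2+2\ip{\Pi z^{\ell-1}_b}{Oo_b}/n$. The last term is $\prec n^{-1/2}$.
\item Every coordinate of a query, key, or value is at most $\log n$ in absolute value. The diagonal blocks $\mathcal A_h$ of each attention Jacobian satisfy $\sum_h\|\mathcal A_h\|_F^{2j}\lesssim n$ for $1\leq j\leq D$. This follows from~\eqref{eq:MZ} and Markov's inequality, since the heads are conditionally i.i.d.\ with bounded moments.
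\item $\max_wp_{a,w}\leq n^{1/(4k)}/\nv$, since $\nv p_{a,w}$ has bounded moments of every order.
\item For every node $y$ and word $w$, the vector $\delta_{y,w}=\partial f_{a,w}/\partial y$ satisfies $|\delta_{y,w}|\lesssim1$ and $|\delta_{y,w}|_\infty\leq\Lambda/\sqrt n$.
\end{enumerate}
To verify item 5, let $\mathcal J=\partial s^L_a/\partial y$. It is a sum of boundedly many products of local Jacobians. Given the bounds on the body in items 1--3, each factor has bounded operator norm, except for $j\leq D$ attention factors. So $\|\mathcal J\|_{\rm op}\leq(\log n)^{O(1)}$. By item 3, each attention factor has Schatten $2j$-norm $\lesssim n^{1/(2j)}$. H\"older's inequality for Schatten norms then gives $\|\mathcal J\|_F\lesssim\sqrt n$; for products with $j=0$ this bound is immediate.

Now $\delta_{y,w}=\mathcal J^{\top}R_w$, and $R_w$ is independent of $\mathcal J$. Gaussian concentration with $t=\log n$ and a union bound give
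\[
|\delta_{y,w}|\lesssim\frac{\|\mathcal J\|_F+\|\mathcal J\|_{\rm op}\log n}{\sqrt n},\qquad|\delta_{y,w}|_\infty\lesssim\frac{\|\mathcal J\|_{\rm op}\log n}{\sqrt n}.
\]

\emph{The linear term.} Work on the good event, and take any $\Delta\in\mathcal B_\eta$. Then $|\Delta z^0|\lesssim\eta$, and every bulk matrix has $\|\Delta G\|_{\rm op}\leq\|\Delta G\|_F\lesssim\eta/\sqrt n$. The input $x$ of each matrix has norm $\lesssim\sqrt n$. So item 5 gives
\begin{equation}\label{eq:linear}
\max_w|\ip{\nabla f_{a,w}}{\Delta}|\lesssim\eta .
\end{equation}

\emph{The remainder.} Write the change $\Delta y$ of each node as the differential of its operation at $\theta$, applied to the changes of its parents and weights, plus a remainder $r_y$. We claim that $|\Delta y|\leq\Lambda$ and $|r_y|_1\leq\Lambda$, where $|\cdot|_1$ is the $\ell^1$ norm. This follows by induction along the graph:
\begin{itemize}
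\item For the stem and for sums, $r_y=0$.
\item For a weight matrix, $r_y=\Delta G\,\Delta x$ has Euclidean norm at most $\Lambda/\sqrt n$.
\item For layer normalization, item 2 bounds the first derivative by $O(1)$ and the second by $O(n^{-1/2})$, within distance $\Lambda$ of the initial input. Again $|r_y|\leq\Lambda/\sqrt n$.
\item For $\sigma$, we have $|r_y|_1\lesssim|\Delta x|^2$, because $\sigma'$ is Lipschitz.
\item For attention, the first two derivatives on each head are at most $\Lambda$ along the segment. So $|r_y|_1\leq\Lambda\sum_h|\Delta x^h|^2=\Lambda|\Delta x|^2$.
\end{itemize}
Solving the resulting linear recursion for the changes gives the exact identity
\[
\Delta f_{a,w}-\ip{\nabla f_{a,w}}{\Delta}=\sum_y\ip{\delta_{y,w}}{r_y}.
\]
By item 5, the right side is $O(\Lambda^2/\sqrt n)=O(n^{-1/4})$.

If $\eta\leq c\log\nv$, then $\Lambda$ is polylogarithmic in $n$. Use $\log x\leq x-1$, $e^x-1-x\leq x^2e^{|x|}$, and~\eqref{eq:linear}. For small $c$, we obtain
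\[
\Psi_a\leq e^{|\Delta f_a|_\infty}\max_wp_{a,w}\,|R\,\Delta s^L_a|^2\lesssim e^{O(\eta)}n^{1/(4k)}\Big(\frac1\nv+\frac1n\Big)\Lambda^2\lesssim n^{-1/(2k)} .
\]

\emph{The bad event.} For every $\Delta\in\mathcal B_\eta$, we have $\Psi_a\leq2|\Delta f_a|_\infty$ and
\[
|\Delta f_a|_\infty+\max_w|\ip{\nabla f_{a,w}}{\Delta}|\leq\max_w|R_w|\Big(2\sqrt n+\eta\sum_\mu\lambda_\mu|\partial_\mu s^L_a|\Big)\prec n .
\]
Here we used the sizes from \S\ref{sec:backward}, and $\max_w|R_w|\prec1$, which holds because $\nv\leq n^k$. By Cauchy--Schwarz, the complement of the good event contributes $O(n^{-4})$ to both expectations. This proves~\eqref{eq:lin} and~\eqref{eq:Psi}. \qed

\end{document}
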